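# Keeping the Decreasing Effects: Planning with Lower-Bound Tests and Constant Effects Is Decidable for Two Consumable Variables and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation behind the Metric-FF planner ignores every effect that decreases a numeric variable. We ask for how many variables these effects can be kept before plan existence becomes undecidable. We consider the language for which the relaxation was first defined: STRIPS, plus constraints that bound a single variable from below by a constant, plus effects that add or subtract constants.

If at most two variables can decrease, plan existence is PSPACE-complete, although shortest plans can be doubly exponentially long. If effects may also assign constants, two such variables make the problem coNEXP-complete. With three it is undecidable, even without assignments. We also determine how decidability depends on the number of variables that can be decreased without being tested. The proofs show that control-state reachability in lossy counter machines with two counters is coNP-complete.

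## 1. Introduction

Planning with numeric state variables is undecidable even in very small languages (Helmert, 2002), so planners rely on relaxations. Hoffmann (2003) observed that in a *monotonic* task, where higher values are never worse, decreasing effects play the role of the STRIPS delete lists. His system Metric-FF ignores them all. He regarded monotonicity as his main contribution, and asked what it could do beyond this one heuristic.

A basic form of that question is whether monotonicity makes planning itself easier, so that some decreasing effects need not be ignored. In classical planning, relaxing only some of the variables is known as red-black planning (Domshlak, Hoffmann, & Katz, 2015). In numeric planning, such a relaxation need not even be computable.

We settle the question for Hoffmann's *restricted* language, with constraints $v \ge c$ and $v > c$ and effects $v \mathrel{+}= c$ and $v \mathrel{-}= c$. We also settle it for the extension by assignments $v := c$, such as refueling. Call a variable *consumable* if some effect subtracts from it or assigns to it. Table 1 shows the results. Delete lists are kept, and there is no limit on the number of propositions or of other numeric variables.

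| Consumable variables | Restricted language | With assignments $v := c$ |
|---|---|---|
| at most 1 | PSPACE-complete | PSPACE-complete |
| 2 | **PSPACE-complete** | **coNEXP-complete** |
| 3 or more | **undecidable** | undecidable |

Table 1: The complexity of plan existence. The main results are in bold.

The two ends of the table follow from classical work. One consumable variable gives a one-counter automaton. With comparisons in both directions, two variables already suffice for undecidability (Minsky, 1967; Gnad, Helmert, Jonsson, & Shleyfman, 2023), and Hoffmann's inverted variables turn these into four monotonic ones. We know of no earlier result on the restricted language in between. The decidable fragments of Shleyfman, Gnad, and Jonsson (2023) with several numeric variables constrain the causal graph, which is arbitrary here.

The difficulty is that a variable can be overdrawn by any amount and tested later. Counters that are never negative give the Petri net coverability problem (Rackoff, 1978). Counters that may be negative are well understood when they are checked only at the end (Haase & Halfon, 2014; Bizière et al., 2026). Neither theory covers debts that must be repaid along the way.

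Section 2 gives notation and translates tasks into counter machines. Section 3 treats two consumable variables. Section 4 treats three and locates the border of decidability. Section 5 concludes. Further related work is discussed where it is used, and the longer proofs are in Appendix A.

## 2. Tasks and Machines

### 2.1 Numeric Tasks

A task $(V,P,A,I,G)$ consists of rational-valued variables, propositions, actions, an initial state, and a goal. Propositions behave as in STRIPS. An action has at most one effect per variable. Constants are rational and written in binary. Plans are sequential.

**Definition 1** *A task is* restricted *if its numeric preconditions and goals have the form $v \ge c$ or $v > c$, and its numeric effects have the form $v \mathrel{+}= c$ or $v \mathrel{-}= c$ with $c>0$. An* extended *task may also have effects $v := c$. A variable is* consumable *if it is subject to some $-=$ or $:=$ effect. It is* unguarded *if some action has a $-=$ effect on it but no precondition on it.*

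**Definition 2** *RESTRICTED-PLANSAT(k) is the problem of deciding whether a given restricted task with at most $k$ consumable variables has a plan. EXTENDED-PLANSAT(k) is the same problem for extended tasks.*

Both problems are PSPACE-hard for every $k$, because they include STRIPS (Bylander, 1994). Our upper bounds use only that the non-consumable variables never decrease. They therefore also apply to the partial relaxation that selects $k$ variables and, on all others, skips each effect that would lower the value.

### 2.2 Counter Machines

A *machine* is a directed graph with $n$ states, a start state $q_0$, a target state $q_f$, and two integer counters $x$ and $y$. An edge does nothing, changes one counter by $\pm1$, *tests* that one counter is at least 0, or *resets* one counter to 0.

A *configuration* $(p,x,y)$ is a state together with counter values. A *run* is a path executed from a configuration so that all tests succeed. A configuration is *winning* if some run from it reaches $q_f$, and *losing* otherwise. The machine *accepts* if $(q_0,0,0)$ is winning.

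**Proposition 1** *Assume an extended task with at most two consumable variables. There is a machine that accepts if and only if the task is solvable. Its states have names of polynomial length, and its edges can be recognized in polynomial time. It has no resets if the task is restricted.*

**Proof:** Scale all numbers to integers, and replace $v>c$ by $v\ge c+1$. A variable that never decreases can be truncated at the largest number in the task. Store the truncated values and the propositions in the state.

Expand the initialization, each action, and the goal check into chains of edges. For example, $x\ge c$ is checked by subtracting $c$ in unit steps, testing, and adding $c$ again. Positions in a chain are numbered in binary. □

We order configurations with the same state componentwise. Machines are monotonic: a path that is executable from $c$ is executable from every $c'\ge c$, and it then ends at least as high. The following additions therefore do not affect acceptance, and we assume them from now on.

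1. Every state has two loops, called *losses*, that decrement $x$ and $y$ respectively.
2. The target also has loops that increment $x$ and $y$. So every winning configuration can reach $(q_f,0,0)$.
3. Every reset edge starts from a private state, with no other exit, that has a loop incrementing the counter to be reset. So a run can always be arranged to perform its resets when that counter is already 0.

When only one counter is tested, short runs suffice. We need a weighted form of the hill-cutting argument of Valiant and Paterson (1975). Let $C(b) = n(2b+2n^2+1)$.

**Lemma 1** *Assume a machine without resets and without tests on $x$, and a reward in $\{-1,0,1\}$ for each edge. Let $b\ge1$ and $|j|,|j'|\le b$. Suppose there are runs from state $p$ with $y=j$ to state $q$ with $y=j'$. If their total rewards are bounded from above, then one of maximal reward has fewer than $C(b)$ edges. In particular, if one of them has reward at least $C(b)$, their rewards are unbounded.*

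The proof is in Appendix A.

**Proposition 2** *EXTENDED-PLANSAT(1) is in PSPACE.*

**Proof:** Cut an accepting run at its resets. Each piece takes the single counter from 0 to 0, so we may assume that no two pieces start in the same state. Shorten each piece by Lemma 1, with zero rewards. The resulting run has length polynomial in $n$, and can be guessed in space polynomial in the size of the task. □

## 3. Two Consumable Variables

We first simplify runs, then treat extended tasks, and finally improve the bound for restricted tasks.

### 3.1 Basic Moves

Let $B\ge n$ be a number, to be fixed in Lemma 2. For a state $p$ and $|j|\le B$, the configurations $\ell(a)=(p,a,j)$ with $a\in\mathbb Z$ form a *horizontal line* $\ell$. The configurations $(p,j,a)$ form a *vertical line*. An *anchor* is a configuration on some line.

A *basic move* is either a single reset, or a reset-free run along a path
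$$\alpha_0\,\beta^s\,\alpha_1\,\delta^t\,\alpha_2 \qquad (s,t\ge1).$$
Here $\beta$ and $\delta$ are possibly empty cycles, and each of the five pieces has at most $B$ edges.

**Lemma 2** *There is a bound $B$, polynomial in $n$, with the following property. If an anchor $c'$ is reachable from an anchor $c$, then it is reachable by a sequence of basic moves, each leading from an anchor to an anchor.*

The proof, in Appendix A, applies a theorem of Blondin, Finkel, Göller, Haase, and McKenzie (2015) in each quadrant of the plane, and then exchanges cycles. Exchange arguments of this kind were used by Englert, Lazić, and Totzke (2016) and by Chistikov et al. (2024).

Basic moves have short descriptions. The *profile* of a reset-free path consists of its first and last state, its effect on the counters, and the least values of $x$ and $y$ from which it is executable ($-\infty$ for an untested counter). A profile can be updated edge by edge. Paths with at most $B$ edges have polynomially many profiles, and these can be listed in polynomial time.

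The *type* of a basic move is its reset edge or its five profiles. A repeated cycle is executable exactly if its first and last iterations are. This gives the following.

> (∗) There are polynomially many types. For each type, the statement that a move of this type, with exponents $s$ and $t$, leads from one pair of values to another is a conjunction of a constant number of linear constraints. Their coefficients are integers of magnitude polynomial in $n$.

### 3.2 Extended Tasks

Because of losses, the reachable part of a line is closed downward. One number per line thus describes all reachable anchors.

**Definition 3** *A* barrier *assigns a value $m_\ell\in\mathbb Z\cup\{-\infty,\infty\}$ to each line $\ell$, such that:*

1. *$m_\ell\ge0$ for the horizontal line through $(q_0,0,0)$;*
2. *if $a\le m_\ell$ and a basic move leads from $\ell(a)$ to $\ell'(a')$, then $a'\le m_{\ell'}$;*
3. *$m_\ell=-\infty$ for all lines of $q_f$.*

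Barriers turn out to be short certificates of *un*solvability, and the resulting upper bound is tight.

**Theorem 1** *Deciding whether an explicitly given machine accepts is coNP-complete. EXTENDED-PLANSAT(2) is coNEXP-complete. Hardness holds for tasks with only two variables, neither of them unguarded.*

The proof is in Appendix A. The lower bound uses resets to discard remainders. In the program of Figure 1, the planner can raise $x$ from $a$ to $a+1$ only if the truth assignment encoded by $a$ falsifies a given formula. To reach the goal, it must get past all assignments. The encoding by residues is that of Stockmeyer and Meyer (1973).

```
Scale(d, m):  loop { x -= d; y += m };  x := 0
              loop { y -= 1; x += 1 };  y := 0

Main:         loop { choose a falsifying class (r, m);
                     x -= r;  Scale(m, m);  x += r + 1 }
              repeat K times Scale(2, 1)
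              x -= 1
```

Figure 1: The program for Theorem 1. A `loop` is executed any number of times. Here every subtraction requires a nonnegative result.

A *lossy counter machine* has counters over $\mathbb N$ with increments, decrements, and zero tests, and its counters may decrease spontaneously. Schmitz (2019) determined the complexity of reachability in these machines for every fixed number $d\ge3$ of counters. Theorem 1 supplies the case $d=2$.

**Corollary 1** *Deciding whether a lossy counter machine with two counters, started at zero, can reach a given control state is coNP-complete.*

**Proof:** In a lossy machine, a zero test has the same effect as a reset. After this replacement, spontaneous decreases never help. A decrement over $\mathbb N$ is a subtraction followed by a test. So these machines are a special case of ours, and the program in Figure 1 belongs to that special case. □

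### 3.3 Restricted Tasks

Even without assignments, plans can be very long. Start with $x=-1$ and $y=0$. Use a binary counter made of propositions to force $2^w$ rounds of

```
loop { x += 1; y -= 2 };  test x >= 0
loop { y += 1; x -= 2 };  test y >= 0
```

The task is solvable. Let $i$ and $j$ be the total numbers of iterations of the two loops so far. The tests alternately require $i\ge2j+1$ and $j\ge2i$. Every plan thus has length at least $2^{2^w}$, and its states cannot be stored in polynomial space.

It is nevertheless unnecessary to know the size of a large debt. Call $\ell(a)$ *critical* on the line $\ell$ if $\ell(a)$ is winning and $\ell(a-1)$ is losing.

**Lemma 3** *There is a bound $D$, polynomial in $n$, such that in a machine without resets every critical $\ell(a)$ has $|a|\le D$.*

Informally, lower-bound tests always allow overpayment. If trading one variable for the other and back shrinks a large debt by a factor, then more of the same trade repays any debt. If the trade is neutral, it works equally well for any debt. If it is unfavorable, the debt stays large.

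**Theorem 2** *RESTRICTED-PLANSAT(2) is PSPACE-complete.*

The algorithm guesses basic moves and, after each, forgives all debt beyond $D+1$. Both proofs are in Appendix A.

## 4. Three Consumable Variables

### 4.1 Exact Multiplication

We represent a number $a$ by the values $(x,y,z)=(a,0,-a)$. The program in Figure 2 multiplies it by $\kappa=m/d$, where $\kappa>2$. It uses $y$ first to carry the credit $x$, and then to carry the debt $z$.

```
Mult(d, m):  loop { x -= d;  y += d  };  test x >= 0
             loop { y -= d;  x += m  };  test y >= 0
             loop { z += d;  y -= 2d };  test z >= 0
             loop { y += 2d; z -= m  };  test y >= 0

Shift(c):    x += c;  z -= c
```

Figure 2: Arithmetic with lower-bound tests only.

The tests alone do not force correct iteration counts. But the exchange rates are chosen so that every error permanently lowers $x+y+z$. Checking weak multiplications by one final condition is an idea familiar from Petri nets (e.g., Czerwiński, Lasota, Lazić, Leroux, & Mazowiecki, 2019).

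**Theorem 3** *RESTRICTED-PLANSAT(3) is undecidable, even for tasks with only three variables, of which only two are unguarded.*

**Proof:** Consider any execution of Mult$(d,m)$ from $(x,y,z)$ to $(x',y',z')$. Let $s_1,\dots,s_4\ge0$ be the four tested values, and let $i_1,\dots,i_4$ be the iteration counts. Then
$$d\,i_2=x+y-s_1-s_2,\qquad d\,i_4=s_3-z+\tfrac12(s_4-s_2),$$
and $(x',y',z')=(s_1+m\,i_2,\ s_4,\ s_3-m\,i_4)$. Hence
$$x'+y'+z'=\kappa(x+y+z)-(\kappa-1)(s_1+s_3)-\tfrac{\kappa}{2}s_2-\left(\tfrac{\kappa}{2}-1\right)s_4. \tag{1}$$
Call the execution *exact* if all $s_i$ are zero. From $(a,0,-a)$ with $a\ge0$, an exact execution exists if and only if $d$ divides $a$. It ends in $(\kappa a,0,-\kappa a)$.

We simulate a two-counter Minsky machine started at zero, whose halting problem is undecidable (Minsky, 1967). Counter values $c_1,c_2$ are encoded by any number $a=2^{c_1}3^{c_2}7^e$, and we start with $a=1$. For the counter belonging to the prime $p\in\{2,3\}$, we use:

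- *increment:* Mult$(1,7p)$;
- *nonzero branch with decrement:* Mult$(p,7)$;
- *zero branch:* choose $r\in\{1,\dots,p-1\}$, then execute Shift$(-r)$, Mult$(p,7p)$, Shift$(7r)$.

In each case $\kappa>2$. The last sequence has an exact execution if and only if $p$ does not divide $a$, and it then produces $7a$.

After the halting instruction we allow any number of executions of Shift$(-1)$. The goal is to have halted with $x,y,z\ge0$. Propositions hold the program position. Each subtraction from $x$ gets the precondition that its result is nonnegative.

If the Minsky machine halts, exact executions give a plan. Conversely, consider any plan. The sum $x+y+z$ starts at zero, and shifts preserve it. By (1), an inexact execution makes it negative, and it is then negative after all later executions. The goal requires a nonnegative sum. So all executions are exact, and the Minsky machine halts. □

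### 4.2 The Border of Decidability

Many resources cannot be overdrawn, so it is natural to count the unguarded variables separately. Our results, together with known ones on Petri nets, settle every case.

**Theorem 4** *Fix $0\le u\le k$, and consider tasks with at most $k$ consumable variables, of which at most $u$ are unguarded.*

1. *For restricted tasks, plan existence is decidable if and only if $k\le2$ or $u\le1$.*
2. *For extended tasks, plan existence is decidable if and only if $k\le2$ or $u=0$.*

The proof is in Appendix A. Finally, it is essential that each constraint mentions only one variable.

**Proposition 3** *If restricted tasks may also use constraints $v+v'\ge c$, then plan existence is undecidable with one consumable variable.*

**Proof:** Simulate a Minsky machine with counters $c_1,c_2$. After $t$ steps, store $z=-t$, $p_i=t+c_i$, and $n_i=t-c_i$. All updates are constant, and only $z$ decreases. The tests $c_i\ge1$ and $c_i=0$ become $p_i+z\ge1$ and $n_i+z\ge0$. □

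## 5. Conclusion and Outlook

With lower bounds on single variables and constant effects, monotonicity makes exact planning easier. Two variables suffice for undecidability when comparisons go both ways, but two monotonic consumable variables cost no more than STRIPS. Constant assignments raise this cost to coNEXP. Two is the largest number of arbitrarily chosen variables whose decreasing effects a computable partial relaxation can keep.

Several questions remain open:

- Is plan existence decidable with two variables in total and monotonic linear constraints? Proposition 3 uses five variables.
- How hard is optimal planning with two consumable variables? Forgiving debt preserves solvability but not plan length.
- Can barriers for pairs of variables serve as practical dead-end detectors? Our results concern the worst case only.

## Appendix A. Proofs

### A.1 Short Runs and Basic Moves

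**Proof of Lemma 1:** Take a shortest run among those of maximal reward. Suppose some nonempty pieces of it can be deleted together, and can also be doubled together, in both cases leaving a run with the same endpoints. By maximality their total reward is zero, and deleting them contradicts minimality. So no such pieces exist. In particular, no pair of a state and a $y$-value repeats.

Suppose $y=b+n^2$ at some time $\tau$. For each level $h\in\{b,\dots,b+n^2\}$, record the state at the last visit to $h$ up to $\tau$, and the state at the first visit to $h$ from $\tau$ on. Two levels $h<h'$ have the same pair of states. The ascent from $h$ to $h'$ and the descent from $h'$ to $h$ are then cycles with opposite effects on $y$. If both are deleted or both are doubled, $y$ stays at least $h>0$ on the changed part, so all tests still succeed. This is a contradiction.

The same argument excludes $y=-b-n^2$. In that case the part concerned has $y<0$ and contains no tests at all. So $|y|<b+n^2$ throughout, and the length bound follows. □

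**Proof of Lemma 2:** A two-dimensional vector addition system with states is a graph whose edges carry vectors in $\mathbb Z^2$. Its runs add these vectors and must stay in $\mathbb N^2$. We use the following theorem of Blondin et al. (2015).

> For systems with $n$ states and vector entries in $\{-1,0,1\}$, there is a bound $N$, polynomial in $n$, such that whenever one configuration reaches another, it does so along a path $\gamma_0\beta_1^{e_1}\gamma_1\cdots\beta_r^{e_r}\gamma_r$. Here the $\beta_i$ are cycles, and $\gamma_0\beta_1\gamma_1\cdots\beta_r\gamma_r$ has at most $N$ edges.

Assume $N\ge n$, and set $B=3N^3$. Divide the plane into four quadrants according to which counters are negative.

Take a run from $c$ to $c'$ that performs its resets at zero. Every reset, and every edge that changes the quadrant, is a basic move between anchors. It remains to treat a reset-free run between anchors inside one quadrant.

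Replace each negative counter $v$ by $-1-v$. Delete the reset edges and the edges that test a negative counter, and let the other tests do nothing. Runs inside the quadrant now correspond to runs of a vector addition system with states. So we may assume that our run has the form in the quoted theorem. Keeping the $\gamma_i$ and $\beta_i$ fixed, choose the lexicographically least exponent vector that gives a run inside the quadrant with the same endpoints.

Cut this run at all its anchors. A segment with one edge is a basic move. On any longer segment, $|x|,|y|\ge B$ throughout. Call $\beta_i$ *heavy* if the segment contains at least $2N^2$ complete iterations of it.

Suppose three cycles are heavy. By Cramer's rule, their effects satisfy a nontrivial integer linear relation with coefficients of magnitude at most $2N^2$. Add these coefficients to the three exponents, choosing the overall sign so that the first nonzero change is negative. This preserves the endpoints of the segment. It inserts or deletes at most $2N^3<B$ edges, so the segment stays in the quadrant. That contradicts the choice of exponents.

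So at most two cycles are heavy. Apart from their complete iterations, the segment has at most $(2N^2+1)N\le B$ edges. It is a basic move. □

### A.2 Extended Tasks

**Proof of Theorem 1, upper bounds:** The machine rejects if and only if it has a barrier. If it rejects, let $m_\ell$ be the supremum of all $a$ for which $\ell(a)$ is reachable. By losses, every $\ell(a)$ with $a\le m_\ell$ is reachable, so this is a barrier. Conversely, assume a barrier. By Lemma 2 and induction, every reachable anchor is of the form $\ell(a)$ with $a\le m_\ell$. Thus $(q_f,0,0)$ is unreachable.

We show that the existence of a barrier is in NP. Guess which of the polynomially many $m_\ell$ equal $\infty$ or $-\infty$, and treat the others as integer unknowns. Fix two lines and a type. By (∗), a violation of condition 2 is expressed by a formula $\exists a,a',s,t\ \varphi$. Here $\varphi$ is a conjunction of a constant number of linear constraints with coefficients of polynomial magnitude.

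Eliminate the four quantifiers by Cooper's (1972) method, treating disjuncts separately. One step takes a conjunction of constantly many inequalities and congruences, with numbers of polynomial magnitude. It returns a disjunction of polynomially many conjunctions of the same kind. Four steps therefore take polynomial time.

The barrier conditions thus become one quantifier-free formula of polynomial size, built from linear inequalities and congruences with constant moduli. Its satisfiability over the integers is in NP: guess the truth values of the atoms and the residues, and use that integer programming is in NP (Borosh & Treybig, 1976).

For a task, build the exponentially large machine of Proposition 1 and run this procedure. So unsolvability is in NEXP. □

**Proof of Theorem 1, lower bounds:** Let $\Phi$ be a 3-CNF formula, and associate its $i$-th variable with the $i$-th prime $p_i$. A number $a\ge0$ encodes the assignment that makes variable $i$ true exactly if $p_i$ divides $a$. Let $K=\sum_i\lceil\log_2p_i\rceil$. By the Chinese remainder theorem, every assignment is encoded by some $a<2^K$.

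A *falsifying class* is a pair $(r,m)$, where $m$ is the product of the primes of some clause, $0\le r<m$, and the assignment encoded by $r$ falsifies that clause. The assignment encoded by $a$ falsifies $\Phi$ if and only if $a\equiv r\pmod m$ for some falsifying class.

Run the program in Figure 1 from $(0,0)$. From $(a,0)$, Scale$(d,m)$ can produce exactly the values $(a',0)$ with $0\le a'\le m\lfloor a/d\rfloor$. So one iteration of the main loop requires $a\ge r$, and its best outcome is
$$1+\max\{a''\le a : a''\equiv r \pmod m\}.$$
The last two lines of the program can be completed if and only if they are entered with $x\ge2^K$.

If $\Phi$ is unsatisfiable, every $a$ can be raised to $a+1$, so the program can be completed. Otherwise let $a_0<2^K$ encode a satisfying assignment. It lies in no falsifying class, so the main loop preserves $x\le a_0$, and the program cannot be completed.

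For explicit $\Phi$, the program is a machine with polynomially many states. This proves coNP-hardness.

Now let $\Phi$ have $2^w$ variables and $2^w$ clauses, and be given by a circuit that maps a clause number to its literals. Satisfiability of such formulas is NEXP-complete (Papadimitriou, 1994, Chapter 20). The primes, $r$, $m$, and $K$ have $O(w)$ bits. A nondeterministic Turing machine can therefore control the program in polynomial space. It chooses a clause, computes its primes, guesses and checks $r$, and counts out the unit updates.

Encode this controller in STRIPS, with one action per transition and tape position (Bylander, 1994). Attach the counter operations to these actions, with the precondition $v\ge1$ for each effect $v\mathrel{-}=1$. The task has polynomial size, and it is solvable if and only if $\Phi$ is unsatisfiable. □

### A.3 Restricted Tasks

We need a quantitative form of Farkas' lemma.

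**Lemma 4** *Let $E\ge0$, and let $z$ be a sum of vectors from $\{-n,\dots,n\}^3$ with $z_1>4n^2E$ and $z_2,z_3\ge-E$. Then some nonnegative integer combination of these vectors has a positive first coordinate and nonnegative other coordinates. The same holds in dimension two.*

**Proof:** Otherwise, Farkas' lemma gives $\mu_2,\mu_3\ge0$ with $v_1+\mu_2v_2+\mu_3v_3\le0$ for all the vectors $v$. Choose a vertex of this polyhedron. By Cramer's rule, $\mu_2,\mu_3\le2n^2$. Summing gives $z_1\le4n^2E$, a contradiction. For dimension two, append a zero coordinate. □

**Proof of Lemma 3:** By symmetry, we consider only horizontal lines. There are $\Lambda=n(2B+1)$ of them, each with at most one critical configuration. Set
$$C=C(B),\quad E=C+2n,\quad \Gamma=2n+4n^2E,\quad D=\Lambda\Gamma+n+4n^2(\Lambda\Gamma+E).$$
We use two observations.

- **(a)** A configuration with $x,y\ge n$ is winning if its state has a path to $q_f$, because a simple path is then executable.
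- **(b)** If $(p,x,j)$ is winning and $|j|\le B$, then $(p,C,j)$ reaches $q_f$ in fewer than $C$ steps. To see this, ignore the tests on $x$ and apply Lemma 1 with zero rewards. Starting from $x=C$, the short path passes the ignored tests as well.

By (b), critical configurations have $x\le C\le D$.

Let $c_0$ be a critical configuration with the least value of $x$, say $-a^*$, and suppose $a^*>D$. Take a run from $c_0$ to $(q_f,0,0)$. Let $c_0,c_1,\dots$ be its configurations with $|y|\le B$, in order. We show by induction that each $c_{i+1}$ is critical and satisfies $x(c_{i+1})\le x(c_i)+\Gamma$. This is a contradiction, since $(q_f,0,0)$ is not critical.

Write $c=c_i$, $c'=c_{i+1}$, and $x(c)=-a$. Let $\pi$ be the part of the run from $c$ to $c'$, and let $g$ be its effect on $x$. Let $c^-$ be the losing configuration obtained from $c$ by lowering $x$ by one.

Removing repetitions from $c_0,\dots,c_i$ leaves fewer than $\Lambda$ steps, each raising $x$ by at most $\Gamma$. Hence
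$$a\ \ge\ a^*-\Lambda\Gamma\ >\ n+4n^2(\Lambda\Gamma+E). \tag{2}$$
In particular, $a$ exceeds $n$, $C$, and $\Gamma$.

*Case 1: $x<0$ throughout $\pi$.* Then $\pi$ has no test on $x$, so it is executable from $c^-$. Its endpoint is then losing, which shows that $c'$ is critical.

Suppose $g\ge C$. Apply Lemma 1 to the machine without its $x$-test edges, with the change of $x$ as the reward. This gives a run from $c^-$ to a configuration at least $c'$, which is impossible. So $g<C\le\Gamma$.

In the remaining cases $x$ reaches 0. Let $\pi_1$ be the prefix of $\pi$ up to the first such time. It has no test on $x$. Since $\pi$ has more than one edge, either $y\ge B$ throughout $\pi$ or $y\le-B$ throughout $\pi$, with equality at both ends.

*Case 2: $x$ reaches 0, and $y\ge B$.* Extend $\pi_1$ by losses down to $y=B$. This run raises $x$ by $a\ge C$. By Lemma 1, applied as in Case 1, such runs can raise $x$ arbitrarily. Then $c^-$ is winning by (a), so this case cannot occur.

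*Case 3: $x$ reaches 0, and $y\le-B$.* Now $\pi$ has no test on $y$, and its effect on $y$ is zero. Write $\pi=\pi_1\pi_2\pi_3$, where $\pi_2$ ends in the last configuration $d$ with $x\ge0$. Neither $\pi_1$ nor $\pi_3$ contains a test. Either $x(d)=0$ or $\pi_3$ is empty, so the effects of $\pi_1$ and $\pi_3$ on $x$ sum to $\min(g,a)$.

We claim that $\pi_2$ raises $y$ by less than $C$. Suppose otherwise. Extend $\pi_2$ by losses to end at $x=\min(x(d),B)$, and apply Lemma 1 with the counters exchanged. Runs with these end states and $x$-values, and without tests on $y$, can then raise $y$ arbitrarily. As $a>n$, the path $\pi_1$ contains a cycle that raises $x$. By repeating it, we get from $c^-$ to the first state of $\pi_2$ with $x\ge0$. From there we reach a configuration that is at least $d$, or that is winning by (a). This contradiction proves the claim.

Decompose each of $\pi_1$ and $\pi_3$ into a simple path and simple cycles. To a cycle with effect $(e,f)$, assign the vector $(e,e,f)$ if it comes from $\pi_1$, and $(0,e,f)$ if it comes from $\pi_3$. Further copies of these cycles can be inserted freely into their respective paths. The three coordinates say how an insertion changes $x$ during $\pi_2$, the final $x$, and the final $y$. The sum $z$ of all these vectors satisfies
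$$z_1\ge a-n,\qquad z_2\ge\min(g,a)-2n,\qquad z_3\ge-E.$$
We apply Lemma 4 three times.

First, apply it to coordinates 1 and 3, using (2). It yields insertions that make $\pi$ executable from $c^-$ and do not lower the final $y$. So the line of $c'$ contains a losing configuration. As $c'$ is winning, this line contains a critical configuration at or below $c'$. Hence $x(c')\ge-a^*$, and so $g\ge-\Lambda\Gamma$.

Second, apply it to all three coordinates, with $\Lambda\Gamma+E$ in place of $E$. It yields a combination $v$ with $v_1>0$ and $v_2,v_3\ge0$. With these insertions, $c^-$ reaches at least the configuration one below $c'$ on its line. That configuration is therefore losing, and $c'$ is critical.

Third, suppose $g>\Gamma$. Then $z_2>4n^2E$, and coordinates 2 and 3 yield a combination $v'$ with $v'_2>0$ and $v'_3\ge0$. Adding a large multiple of $v$ makes its first coordinate positive too. With these insertions, $c^-$ reaches at least $c'$, which is impossible. So $g\le\Gamma$, and the induction is complete. □

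**Proof of Theorem 2:** To *clip* an anchor, replace a value above $D$ by $D$, and a value below $-D-1$ by $-D-1$. Since $D>B$, this moves the anchor along a line. By Lemma 3, it does not change whether the anchor is winning.

Consider the following nondeterministic procedure on the machine of Proposition 1.

1. Start with $c=(q_0,0,0)$.
2. Repeat any number of times: guess a type and a clipped anchor $c'$. Check that some move of that type from $c$ ends at or above an anchor whose clipping is $c'$. Set $c:=c'$.
3. Guess a run with fewer than $C$ edges from $c$ to $q_f$.

In step 2, if $c'$ is winning then so is $c$. Hence the procedure succeeds only if the machine accepts.

Conversely, suppose the machine accepts, and follow the basic moves that Lemma 2 provides from $(q_0,0,0)$ to $(q_f,0,0)$. As long as no anchor has a value above $D$, clipping only raises values, so the next move remains executable. If we arrive at $q_f$, step 3 is trivial. If instead we meet an anchor with a value above $D$, then step 3 succeeds from its clipping, by observation (b).

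All stored states and numbers have length polynomial in the size of the task. A type is guessed edge by edge, keeping only profiles and lengths. By (∗), the check in step 2 is an integer program of polynomial size. So the procedure runs in polynomial space, and Savitch's theorem applies. Hardness is inherited from STRIPS. □

### A.4 The Border of Decidability

**Proof of Theorem 4:** The case $k\le2$ follows from Theorem 1. For the other decidable cases, scale all numbers to integers. A variable that is not unguarded has a computable lower bound. After a shift it is a counter over $\mathbb N$, and a constraint on it can be checked by subtracting and adding back.

For restricted tasks with $u\le1$, store the sign of the unguarded variable in the control state, and its absolute value in a counter with zero tests. Reachability is decidable for vector addition systems with states in which one counter can be tested for zero (Reinhardt, 2008; Bonnet, 2011). For extended tasks with $u=0$, we obtain a coverability problem for Petri nets with resets, which is decidable (Dufourd, Finkel, & Schnoebelen, 1998).

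Theorem 3 covers $k\ge3$ with $u\ge2$. For extended tasks with $k=3$ and $u=1$, we adapt the argument of Araki and Kasami (1976). Simulate a Minsky machine with variables $c_1,c_2$ and guarded decrements, replacing each zero test by $c_i:=0$. A third variable $z$, initially 0, changes opposite to each increment and decrement. Then $c_1+c_2+z\le0$, with equality exactly if no assignment has destroyed a positive value. After halting, allow further decrements, and require $z\ge0$. A plan exists if and only if the Minsky machine halts. □
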